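# Jones's Minimax Theorem from the Local-to-Global Property of Concave Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Jones proved a minimax theorem for continuous functions that are concave in the maximizing variable, which ranges over a compact convex set, and that admit a continuous choice of minimizer. We deduce it in full, without computation, from the fact that a local maximum of a concave function is global. We also correct its application to classification by likelihood ratios.

## I. Introduction

Suppose that an observation is to be assigned to one of two classes, and that an opponent picks the two class densities from a convex set. Jones [1] called the search for the hardest pair the *dual problem* to classification. He asked whether one discriminant can hold the error, against every pair, to the level that the hardest pair forces. His answer rests on a general minimax theorem, Theorem 1 below. In it $f(x,y)$ is concave in $y$, and convexity in $x$ is replaced by a continuous choice $x(y)$ of a point attaining $m(y)=\min_x f(x,y)$.

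The simplest earlier proof known to us perturbs a maximizer $y^*$ of $m$. Stripped to its essentials, it sets $y_t=(1-t)y^*+ty$ and $x_t=x(y_t)$, and derives

$$
\begin{aligned}
m(y^*)\ \ge\ m(y_t)=f(x_t,y_t)
&\ \ge\ (1-t)f(x_t,y^*)+t f(x_t,y)\\
&\ \ge\ (1-t)m(y^*)+t f(x_t,y).
\end{aligned}
\tag{$*$}
$$

It then cancels, divides by $t$, and lets $t\to0$. This is the argument of [1], where it is described as standard. It occurs for convex-concave functions in Ekeland and Temam [2, Ch. VI], and for Bayes rules in Farnia and Tse [3, Theorem 1.B].

The theorem also follows from Ky Fan's inequality [4] applied to $f(x(u),y)-m(u)$ (compare [5, Ch. 8]), but that inequality is as deep as Brouwer's theorem. Ricceri [6] proves a related result, for unique minimizers and compact sublevel sets, by induction on dimension. The elementary method of Nikaidô [7], simplified by Calder [8], uses convexity in $x$.

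We keep the choice of $y^*$ and replace the perturbation by one observation: *discarding every $x$ except the best replies to points near $y^*$ does not change $m$ near $y^*$.* This adapts the familiar principle that inactive constraints may be dropped from a convex program. We have not seen it used to prove this theorem.

Section II contains the whole proof. Section III and the Appendix concern the application to classification.

## II. Local Envelopes and the Minimax Theorem

We use two textbook facts, proved here so that nothing is left to a citation.

**Lemma 1.** *On a convex subset of a real topological vector space, a real-valued infimum of concave functions is concave, and a local maximum of a concave function is global.*

**Proof.** The region below the graph of the infimum is an intersection of convex sets. If $g$ is concave and $g(y)>g(y^*)$, then $g>g(y^*)$ on the segment $(y^*,y]$, which meets every neighborhood of $y^*$. ∎

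**Theorem 1** (Jones [1, Theorem 1]). *Let $C$ be a topological space and $D$ a nonempty compact convex subset of a real topological vector space. Let $f:C\times D\to\mathbb R$ be continuous, and concave in its second variable. Assume that a continuous map $x(\cdot):D\to C$ satisfies*

$$f(x(y),y)=m(y):=\min_{x\in C}f(x,y)\qquad(y\in D).$$

*Then*

$$\min_{x\in C}\max_{y\in D}f(x,y)=\max_{y\in D}\min_{x\in C}f(x,y).$$

**Proof.** Let $y^*$ maximize the continuous function $m$. For a neighborhood $U$ of $y^*$ in $D$, put

$$m_U(y)=\inf_{u\in U}f(x(u),y)\qquad(y\in D).$$

Then $m_U\ge m$, with equality on $U$ (take $u=y$). So the concave function $m_U$ has a local, hence global, maximum at $y^*$:

$$\inf_{u\in U}f(x(u),y)\le m(y^*)\qquad(y\in D).$$

Since $U$ is arbitrary and $u\mapsto f(x(u),y)$ is continuous,

$$f(x(y^*),y)\le m(y^*)\qquad(y\in D).\tag{$**$}$$

Thus $\max_y f(x,y)$, which is at least $f(x,y^*)\ge m(y^*)$ for every $x$, equals $m(y^*)$ at $x=x(y^*)$. ∎

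Inequality $(**)$ also shows that $(x(y^*),y^*)$ is a saddle point, for every maximizer $y^*$ of $m$.

The earlier proof is already short, and the gain is mainly one of structure. In $(*)$ both arguments of $f$ move with $t$, and three estimates must be chained so that a factor $t$ can be cancelled before the limit is taken. Here there is no chain, cancellation or division. The proofs are related, since a segment still appears in Lemma 1. There, however, it concerns one fixed concave function and has nothing to do with $f$ or its minimizers.

**Remark.** Once a maximizer $y^*$ is given, the proof of $(**)$ needs no compactness and no topology on $C$. The only continuity it uses is that of $u\mapsto f(x(u),y)$ at $y^*$, for each fixed $y$. Lower semicontinuity there would suffice.

## III. Application - The Dual Problem to Classification

Fix a prior probability $0<\alpha<1$ and a $\sigma$-finite measure $\nu$ on $\mathbb R^d$. Let $q=(q_1,q_2)$ be a pair of positive probability densities. A *test* is a measurable $\varphi:\mathbb R^d\to[0,1]$, giving the probability of choosing class 2. A *discriminant* is a measurable $L:\mathbb R^d\to\mathbb R$. Their errors are

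$$
R(\varphi,q)=\int\big[\alpha q_1\varphi+(1-\alpha)q_2(1-\varphi)\big]\,d\nu,
\qquad
\mathcal E_\alpha(L;q)=\inf_{t\in\mathbb R}R(\mathbf 1_{\{L>t\}},q).
$$

Write $r_q=q_2/q_1$ and $\tau=\alpha/(1-\alpha)$.

Corollary 1 of [1] applies Theorem 1 directly to $\mathcal E_\alpha$, with uniform convergence on compact sets as the topology on continuous discriminants. But $\mathcal E_\alpha$ need not be continuous in that topology: $L/n$ tends to $0$ and has the same error as $L$. In fact the outer minimum asserted there can fail to exist, as the Appendix shows. The difficulty comes from ties at the threshold, whose importance in robust detection is well known [9].

The equality of values survives. To prove it we use the standard device of adding a small strictly convex term, as in [2, Ch. VI].

**Corollary 1.** *Let $\Delta$ be a nonempty convex set of pairs of positive probability densities, compact in $L^1(\nu)\times L^1(\nu)$. Let $\mathcal L$ be a class of discriminants containing $r_q$ for every $q\in\Delta$. Then*

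$$\inf_{L\in\mathcal L}\max_{q\in\Delta}\mathcal E_\alpha(L;q)
=\max_{q\in\Delta}\min_{L\in\mathcal L}\mathcal E_\alpha(L;q)=:V.$$

*If the maximum on the right is attained at a pair $p$ with $\nu\{r_p=\tau\}=0$, then $L=r_p$ attains the infimum on the left.*

**Proof.** For $\varepsilon\ge0$ and a test $\varphi$, put

$$
\begin{aligned}
f_\varepsilon(\varphi,q)
&=R(\varphi,q)+\frac{(1-\alpha)\varepsilon}{2}\int q_1\varphi^2\,d\nu\\
&=(1-\alpha)\Big(1+\int q_1\Big[(\tau-r_q)\varphi+\frac{\varepsilon}{2}\varphi^2\Big]d\nu\Big).
\end{aligned}
$$

This is affine in $q$. Minimizing the last integrand pointwise over $[0,1]$ gives the best reply

$$\varphi_q=\int_0^1\mathbf 1_{\{r_q>\tau+\varepsilon s\}}\,ds.$$

Let $m_\varepsilon(q)=f_\varepsilon(\varphi_q,q)$. Then $m_0(q)=\min_L\mathcal E_\alpha(L;q)$, attained at $r_q$, and $m_\varepsilon\le m_0+\varepsilon$. Both $m_\varepsilon$ and $\mathcal E_\alpha(L;\cdot)$ are infima of uniformly Lipschitz functions on $\Delta$, so they attain their maxima. Clearly $\max_q\mathcal E_\alpha(L;q)\ge\max_q m_0(q)=V$ for every $L$.

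Now let $\varepsilon>0$ and let $p$ maximize $m_\varepsilon$. Any sequence $u^n\to p$ in $\Delta$ has a subsequence converging almost everywhere, and along it $\varphi_{u^n}\to\varphi_p$ almost everywhere. By dominated convergence, $u\mapsto f_\varepsilon(\varphi_u,q)$ is continuous at $p$ for each $q$. By the Remark, $(**)$ applies. Since $\varphi_p$ is an average of threshold tests for $r_p$, we obtain

$$\mathcal E_\alpha(r_p;q)\le R(\varphi_p,q)\le f_\varepsilon(\varphi_p,q)\le m_\varepsilon(p)\le V+\varepsilon\qquad(q\in\Delta).$$

As $\varepsilon>0$ is arbitrary, the equality follows. If $p$ maximizes $m_0$ and $\nu\{r_p=\tau\}=0$, the same argument works with $\varepsilon=0$. ∎

The sets $\Delta$ in [1, Corollary 1] are compact in $L^1\times L^1$. They are continuously parametrized by compact subsets of Euclidean space, and pointwise convergence of probability densities to a probability density implies $L^1$ convergence (Scheffé's lemma). One may use $\log r_q$ in place of $r_q$, since the errors are the same. We do not treat the other optimal discriminants mentioned in [1], or its Neyman-Pearson corollary.

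## Appendix

We show that the infimum in Corollary 1 need not be attained, even under the hypotheses of [1, Corollary 1].

Take $\alpha=\frac12$ and work first on $(0,4)$ with Lebesgue measure. Let $I_j=(j-1,j)$ and $b(z)=2\operatorname{dist}(z,\mathbb Z)$. Both $2b$ and $3b^2$ have integral $1$ over each $I_j$. Define continuous functions $g_0,g_1$, vanishing at the integers, as follows.

| | $I_1$ | $I_2$ | $I_3$ | $I_4$ |
|---|---|---|---|---|
| $g_0$ | $3b^2$ | $-2b$ | $0$ | $0$ |
| $g_1$ | $-2b$ | $2b$ | $4b$ | $-4b$ |

For $0\le a\le1$ put

$$g_a=(1-a)g_0+ag_1,\qquad r_a=1+\tfrac15 g_a,\qquad p^a=\big(\tfrac14,\tfrac14r_a\big).$$

Since $\int g_a=0$ and $|g_a|\le4$, the $p^a$ form a segment $\Delta$ of pairs of positive densities. Let $\mathcal L=\{r_a:0\le a\le1\}$. Choosing class 2 on a set $S$ has error

$$R(\mathbf 1_S,p^a)=\tfrac12-\tfrac1{40}J_a(S),\qquad J_a(S)=\int_S g_a.$$

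We have $J_a(I_1\cup I_3)=1$ for every $a$, and $\max_S J_0(S)=1$. Hence $V=\frac12-\frac1{40}$. The threshold sets of $r_a$ are the sets $\{g_a>t\}$.

*The discriminant $r_0$ fails against $p^1$.* Let $S=\{g_0>t\}$. If $t\ge0$, then $S\subset I_1$, where $g_1\le0$. If $t<0$, the complement of $S$ lies in $I_2$, where $g_1\ge0$. In both cases $J_1(S)\le0$, so $\mathcal E_\alpha(r_0;p^1)\ge\frac12>V$.

*For $a>0$, the discriminant $r_a$ fails against $p^0$.* On $I_1$ we have $g_a=3(1-a)b^2-2ab$, which is negative near $0$. So $g_a<-\delta$ on a nonempty open interval $K_1\subset I_1$, for some $\delta>0$. Since $g_a(1)=0$, also $g_a>-\delta$ on a nonempty open interval $K_2\subset I_2$. The set $S=\{g_a>t\}$ misses $K_1$ if $t\ge-\delta$, and contains $K_2$ otherwise. Therefore

$$1-J_0(S)=\int_{I_1\setminus S}3b^2+\int_{I_2\cap S}2b\ \ge\ \min\Big\{\int_{K_1}3b^2,\ \int_{K_2}2b\Big\}>0.$$

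The bound does not depend on $t$, so $\mathcal E_\alpha(r_a;p^0)>V$.

Thus every member of $\mathcal L$ has worst-case error above $V$, while the infimum of these errors is $V$ by Corollary 1.

Finally, move the example to $\mathbb R$ by substituting $z=4\Phi(w)$, where $\Phi$ is the standard normal distribution function. All errors are unchanged. The densities become $\Phi'(w)$ and $\Phi'(w)\,r_a(4\Phi(w))$. They are positive and continuous, and depend continuously on $a$ in the supremum norm, as [1] requires.
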